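# DecoQ: Deconfounding Dynamic Causal Effects with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** One time series usually acts on another with delays. We study causal effects with infinitely many lags when a hidden confounder occupies $K$ unknown frequency bands, which cover a fraction $\varepsilon$ of the spectrum. The time order of cause and effect suffices to remove such confounding exactly when $\varepsilon<1/2$, and we determine the price. For every fixed lag, the minimax error from $n$ observations is $(K/n)^{1/2-\varepsilon}$ up to logarithmic factors. A constant fraction of confounded frequencies thus changes the exponent of the rate and leaves no asymptotic bias. We also find the exact exponent for growing lags. It reaches zero at the lag $\cot(\pi\varepsilon)\log(n/K)/(2\pi)$, and the long-run effect can only be estimated at a logarithmic rate. All these rates are attained in polynomial time by **Deco**nfounding by **Q**uenching (DecoQ). For a fixed lag, its robust step is a single ridge regression that uses neither the bands nor $\varepsilon$. The covariates need not be stationary, mixing or Gaussian. For $\varepsilon\ge1/2$ we determine the shortest list of candidates that consistently captures a scalar instantaneous effect.

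**KEYWORDS:** Causal inference, confounding, distributed lags, minimax rates, robust regression, time series analysis

## 1 Introduction and Related Work

Pollution affects health over days, and interest rates affect output over years. The causal quantity in such problems is an impulse response, that is, a sequence of effects indexed by the lag. Hidden trends, seasons and cycles that drive both series bias its estimation. If their frequencies are known, one can discard them, as in band spectrum regression (Engle, 1974; Corbae et al., 2002). Work on spatial confounding instead assumes that the confounding fades at high frequencies (Guan et al., 2023; Datta and Stein, 2025; Huang, 2026).

Our starting point is the work of Schur and Peters (2024), who observed that the confounded frequencies need not be known. If there are few of them, they are outliers in a frequency-domain regression. For an instantaneous effect and $c_n$ confounded basis coefficients, their method DecoR has error of order $\sqrt{c_n\log(n/c_n)/n}$ under a condition on the design. This bound does not vanish when a fixed fraction of a broadband covariate is confounded. Lags create a further obstacle. The true regression coefficient then varies with the frequency, and inside a confounded band there are no clean data on it at all.

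This paper determines what can still be learned. Effects do not precede their causes, so the transfer function is analytic in the unit disc. This ties the confounded frequencies to the clean ones. Theorem 3 shows that, for $0<\varepsilon<1/2$, the minimax error at lag $j\approx x\log(n/K)$ is $(K/n)^{\Phi_\varepsilon(x)+o(1)}$, where

$$
\Phi_\varepsilon(x):=\sup_{u>0}\{\varphi_\varepsilon(u)-xu\},\qquad
\varphi_\varepsilon(u):=\frac1\pi\arctan\Big(\tanh(u/2)\cot(\pi\varepsilon)\Big).\tag{1}
$$

In particular, $\Phi_\varepsilon(0)=1/2-\varepsilon$. The main difficulty is to attain this exponent without searching over the exponentially many possible locations of the bands. We show that a convex quadratic criterion does so, up to the breakdown point $1/2$.

These rates differ from the familiar ones in robust statistics. At a fixed outlier fraction, Huber contamination of a Gaussian mean leaves an error that does not vanish (Chen et al., 2018), and mean-shift contamination gives the rate $(\log n)^{-1/2}$ (Kotekal and Gao, 2024). Bhatia et al. (2015) and Diakonikolas et al. (2026) study corrupted responses in finite-dimensional regression. Gillberg and Gustafsson (2026) apply robust frequency-domain methods to narrow-band disturbances in continuous-time systems. Kane et al. (2017) fit polynomials with almost one half of outliers, but need a clean majority in every short interval, which a confounded band violates. The robust decoder of Bouland et al. (2021) relies on an NP oracle. We are not aware of an earlier minimax rate for lagged effects under confounding in unknown bands.

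Several of our tools are classical. Continuation from a *known* boundary set with a quenching function goes back to Carleman (1926) and Goluzin and Krylov (1933). Its stability is governed by harmonic measure (Ransford, 1995), and Baratchart et al. (1997) study system identification from a known band. Our criterion is a penalized form of the linearized rational fit of Levy (1959), and its denominator plays the role of the error locator of Welch and Berlekamp (1986). In the time domain it resembles the use of past outcomes and future exposures as negative controls (Miao et al., 2018). The lower bound uses moment matching (Lepski et al., 1999), and the list estimator adapts the decoder of Sudan (1997).

Section 2 presents the model and the method. Section 3 solves a deterministic robust regression problem for analytic functions. Section 4 contains the main theorem. Proofs are in the appendices.

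## 2 One-Sided Filters for Deconfounding

We identify $\mathbb T=\mathbb R/2\pi\mathbb Z$ with $(-\pi,\pi]$ and, through $z=e^{\mathrm i\omega}$, with the unit circle. Integrals are taken against the uniform probability measure $\mu$ on $\mathbb T$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $f_\nu$ for the Taylor coefficients of $f$, and $\ell:=\lceil\log n\rceil$.

**Setting 1.** Fix $d\in\mathbb N$, $\alpha\ge1/2$ and $M\ge\max\{d,2\}$. Let $W,S$ be $\mathbb R^d$-valued processes and $U,\eta$ real-valued processes, all indexed by $\mathbb Z$. Let

$$
X_t=W_t+S_t,\qquad Y_t=\sum_{j\ge0}h_j^\top X_{t-j}+U_t+\eta_t,\qquad \sum_{j\ge0}(1+j)^\alpha|h_j|\le1 .
$$

We observe $(X_t,Y_t)$ for $t=1,\dots,n$.

If the equation for $Y$ is structural, $h_j$ is the effect on $Y_t$ of intervening on $X_{t-j}$ while holding the rest of the path of $X$ fixed. The sum $\sum_jh_j$ is the long-run effect of a permanent change. Any known bound can replace the bound $1$ by rescaling $Y$.

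**Definition 1 (sparse process).** A *$(K,\varepsilon)$-set* is a set $G=\{\omega:|\omega|\in I_1\cup\dots\cup I_K\}$ with $\mu(G)\le\varepsilon$. Here the $I_k\subseteq[0,\pi]$ are closed intervals, possibly points or empty. A process $V$ is *$(G,A)$-sparse* if, for all finitely supported complex sequences $(a_t)$,

$$
\Big(\mathbb E\Big|\sum_ta_tV_t\Big|^2\Big)^{1/2}\le A\sup_{\omega\in G}\Big|\sum_ta_te^{\mathrm it\omega}\Big| .
$$

Examples are centred stationary processes with spectrum in $G$ and $\mathbb E|V_t|^2\le A^2$. So are sums of sinusoids with frequencies in $G$ and total amplitude at most $A$.

**Assumption 1 (sparse confounding).** There is a $(K,\varepsilon)$-set $G$ such that $S$ and $U$ are $(G,n^M)$-sparse.

**Assumption 2 (excitation and noise).**

1. $\mathbb E|W_t|^2\le M$ for all $t$.
2. For all $0\le s<n$ and $a_{s+1},\dots,a_n\in\mathbb R^d$ with $\sum_t|a_t|^2=1$, almost surely
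$$\mathbb P\Big(\Big|\sum_{t>s}a_t^\top W_t\Big|\ge 1/M\ \Big|\ W_1,\dots,W_s\Big)\ge1/M .$$
3. The process $\eta$ is independent of $W$, and $\mathbb E(\sum_ta_t\eta_t)^2\le M\sum_ta_t^2$ for all finitely supported real $(a_t)$.

The processes $S$ and $U$ may be polynomially large. They may depend in any way on each other, on $W$ and on $\eta$. With $S=0$, the model covers a confounder that acts sparsely on $Y$ but densely and nonlinearly on $X$. With $U=0$, it covers one that acts sparsely on $X$, through $S$, but densely on $Y$, through $\eta$. Schur and Peters (2024) list this second case, and long observation horizons, as open directions. Appendix A verifies the excitation condition for common processes.

Define $H(z):=\sum_jh_jz^j$. Outside $G$, the regression coefficient of $Y$ on $X$ at frequency $\omega$ is $H(e^{\mathrm i\omega})$. Two explanations of the same stationary law therefore have transfer functions that agree on a set of measure at least $1-2\varepsilon$. If $\varepsilon<1/2$, they coincide, because a bounded analytic function is determined by its boundary values on any set of positive measure (Garnett, 2007). DecoQ makes this argument quantitative.

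### 2.1 DecoQ: Deconfounding by Quenching

Set

$$
L:=\ell^2,\quad m:=\lfloor n/L^2\rfloor,\quad N:=Lm,\quad B:=\Big\lfloor\frac{N}{K\ell^2}\Big\rfloor,\quad\delta:=\ell^5\sqrt{K/n},\tag{2}
$$

and $\omega_k:=2\pi k/N$, with $k$ taken modulo $N$. Let $w$ be the $L$-fold convolution of the indicator of $\{0,\dots,m-1\}$, scaled so that $\sum_tw_t^2=1$. For a process $Z$, let $\mathbf Z(k)$ be the matrix with rows

$$
\sum_{t=0}^{N-1}w_te^{\mathrm it\omega_k}Z^\top_{(l-1)N+1+t},\qquad l=1,\dots,L .
$$

Let $s_j:=(2B+1)^{-1}\sum_{|b|\le B}\cos(j\omega_b)$. Then $s_0=1$, and $s_j\ge1/2$ for $j\le\ell^2/6$.

**Algorithm 1 (DecoQ).** *Input:* the data, $K$, a lag $j\le\ell^2/6$, and one of the two algorithms of Section 3.

1. Compute $\tilde R_k:=\mathbf X(k)^+\mathbf Y(k)$, where $+$ denotes the pseudoinverse.
2. Let $R_k$ be the projection of $(2B+1)^{-1}\sum_{|b|\le B}\tilde R_{k+b}$ onto the unit ball of $\mathbb C^d$.
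3. Set $R(\omega):=R_k$, where $\omega_k$ is the grid point nearest to $\omega$.
4. Apply the chosen algorithm to $(R,\delta)$ to obtain $\hat\theta_j$. Return $\hat h_j:=\hat\theta_j/s_j$.

Averaging over frequencies multiplies $h_j$ by the known number $s_j$ and keeps the filter one-sided. Step 2 can therefore use a wide window without a smoothing bias.

## 3 Theoretical Guarantees for Robust Analytic Regression

We first construct a polynomial that equals one at the origin and is very small on a given set.

**Lemma 1 (quenching polynomial).** There is a universal constant $C_1$ with the following property. Let $G$ be a $(K,\varepsilon)$-set, $\Lambda\ge4$, and $q\ge C_1K\Lambda^3\log(K\Lambda)$ an integer. Then there are a continuous function $a:\mathbb T\to[0,1]$ and a real polynomial $g$ such that:

1. $a\ge1-1/\Lambda$ on $G$, and $a_0:=\int a\le\varepsilon+1/\Lambda$.
2. $g(0)=0$, $|g_\nu|\le2\Lambda$ for all $\nu$, and $\operatorname{Re}g=\Lambda(a_0-a)$ on $\mathbb T$.
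3. The Taylor polynomial $Q^*$ of $e^g$ of degree $q$ satisfies $\sum_\nu|(Q^*e^{-g}-1)_\nu|\le1/10$.

The following setting is deterministic.

**Setting 2.** Let $\varepsilon\in[0,1)$, $\Lambda:=\log(1/\delta)\ge4$ and $n\ge C_1K\Lambda^3\log(K\Lambda)$. Let $H(z)=\sum_{j\le n}\theta_jz^j$ with $\theta_j\in\mathbb C^d$ and $\sum_j|\theta_j|\le1$. We observe a measurable $R:\mathbb T\to\mathbb C^d$ with $|R|\le1$ such that

$$
\int_{G^c}|R-H|^2\le\delta^2
$$

for an unknown $(K,\varepsilon)$-set $G$.

Both of our algorithms minimize

$$
J(Q,P):=\int\big(|P-QR|^2+\delta^2|Q|^2\big)
$$

over complex polynomials of degree at most $3n$, where $Q$ is scalar and $P$ takes values in $\mathbb C^d$.

To see why a quadratic criterion can be robust, ignore the degree bound and put $P=Q\tilde H$. By Szegő's theorem, the infimum of $J$ over $Q$ with $Q(0)=1$ is $\exp\int\log(\delta^2+|R-\tilde H|^2)$. Thus $J$ is a convex lift of the nonconvex Cauchy loss. The proofs do not use this remark.

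### 3.1 Guarantees for Ridge

**Algorithm 2 (Ridge).** Minimize $J(Q,P)$ subject to $Q_0=1$ and $Q_1=\dots=Q_j=0$. Return $\hat\theta_j:=P_j$.

This is one linear least-squares problem with $O(nd)$ unknowns.

**Theorem 1.** Assume Setting 2. There is a universal constant $C$ such that, for all $j\le n$, Ridge satisfies

$$
|\hat\theta_j-\theta_j|\le C\Lambda^{2j}\delta^{1-2\varepsilon}.
$$

The proof is in Appendix B.2. One factor $\delta^{-\varepsilon}$ is the size of a polynomial that quenches $G$. The other is the cost of continuing the fit from $G^c$ to the origin.

### 3.2 Guarantees for Net

For large lags we want to use the whole quotient $P/Q$, so we must keep its poles away. A small number of convex constraints achieves this. Set

$$
\rho:=1-\Lambda^{-1/2},\quad\kappa:=\lceil\Lambda^{1/2}\log(40\Lambda^{3/2})\rceil,\quad\tau:=\lceil80\Lambda^3\rceil,\quad\|f\|_\rho:=\sum_\nu|f_\nu|\rho^\nu .
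$$

Let $\mathcal N$ be the set of polynomials $f=\sum_{\nu=1}^\kappa f_\nu z^\nu$ with all $f_\nu\in(20\kappa)^{-1}\mathbb Z\cap[-2\Lambda,2\Lambda]$. For $f\in\mathcal N$, put $T_f:=(1-f/\tau)^\tau$.

**Algorithm 3 (Net).** Minimize $J(Q,P)$ over $f\in\mathcal N$ and $(Q,P)$ subject to

$$
Q(0)=1,\qquad\|T_fQ-1\|_\rho\le1/2,\qquad\|T_fP\|_\rho\le2 .
$$

Return the Taylor coefficients $\hat\theta_j$ of $P/Q$.

For each $f$, this is a second-order cone program of polynomial size. There are $\exp(O(\sqrt\Lambda\log^2\Lambda))$ such programs, which is $n^{o(1)}$ within Algorithm 1. Minimizing $J$ only up to a constant factor changes only the constants in our bounds.

**Theorem 2.** Assume Setting 2 with $0<\varepsilon<1/2$. For all $j\ge0$ and $u>0$, Net satisfies

$$
|\hat\theta_j-\theta_j|\le5\exp\Big(\frac{10}{1-e^{-u}}\Big)\,\rho^{-j}e^{uj}\,\delta^{2\varphi_\varepsilon(u)} .
$$

The proof is in Appendix B.3. Neither algorithm uses $G$ or $\varepsilon$.

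## 4 Guarantees for DecoQ

From now on, constants may depend on $d,M,\alpha,\varepsilon$ and on other quantities declared fixed, but not on $n$ or $K$. All statements are for sufficiently large $n$.

**Lemma 2.** Assume Setting 1 and Assumptions 1 and 2, with $\varepsilon\in[0,1)$ and $1\le K\le n/\ell^{11}$. With probability at least $1-C/\ell^2$, the function $R$ of Algorithm 1 satisfies Setting 2 with $\delta$ from (2), with the polynomial $H^\sharp(z):=\sum_{j\le n}s_jh_jz^j$, and with a $(K,\varepsilon+1/\ell)$-set.

For a linear functional $\theta=\theta(h)$, define the minimax error

$$
\mathfrak R_n(\theta):=\inf\Big\{r:\ \text{some estimator }\hat\theta\text{ has }\sup\mathbb P(|\hat\theta-\theta|>r)\le1/4\Big\}.
$$

The supremum runs over all models satisfying Setting 1 and Assumptions 1 and 2.

**Theorem 3 (minimax rates for dynamic causal effects).** Fix $\varepsilon\in(0,1/2)$ and $\gamma\in(0,1)$.

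1. *Fixed lags.* For every fixed $j$, uniformly in $1\le K\le n/\ell^{11}$,
$$\ell^{-C}(K/n)^{1/2-\varepsilon}\le\mathfrak R_n(h_j)\le\ell^{C}(K/n)^{1/2-\varepsilon}.$$
DecoQ-Ridge attains the upper bound, which also holds for $\varepsilon=0$.
2. *Growing lags.* If $1\le K\le n^{1-\gamma}$ and $j/\log(n/K)\to x\in[0,\infty)$, then
$$\mathfrak R_n(h_j)=(K/n)^{\Phi_\varepsilon(x)+o(1)},$$
and DecoQ-Net attains this rate. The exponent is positive if and only if $x<x^*:=\cot(\pi\varepsilon)/(2\pi)$.
3. *Long-run effect.* If $1\le K\le n^{1-\gamma}$, then
$$\mathfrak R_n\Big(\sum_jh_j\Big)\asymp(\log n)^{-\alpha}.$$
A partial sum of the DecoQ-Net estimates attains this rate.

The upper bounds hold with probability tending to one. The lower bounds hold already for jointly stationary Gaussian processes in which $X$ and $\eta$ are standard white noises.

The upper bounds are proved in Appendix B.5 and the lower bounds in Appendix C. The exponents in parts 1 and 2 do not depend on $\alpha$. Indeed, the least favourable responses have only $O(\log^4n)$ nonzero lags, so no polynomial decay assumption improves them.

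### 4.1 Example: Sinusoids and Bands

Suppose that the confounder is a sum of $K$ sinusoids with arbitrary frequencies. Then $\varepsilon=0$, and DecoQ estimates every fixed lag with error $\sqrt{K/n}$ up to logarithms. This has the same form as the bound for DecoR, although there are now infinitely many lags and the frequencies lie off any grid. The two results make different assumptions on the covariates, so neither contains the other.

Now suppose that a bounded number of bands covers one tenth of the spectrum. Then fixed lags have minimax error $n^{-0.4+o(1)}$. Polynomial accuracy is possible up to a lag of about $0.49\log n$ and impossible at larger multiples of $\log n$.

### 4.2 Confounding of More than Half of the Spectrum

For $\varepsilon\ge1/2$ the effect is not identified, but only a few values are possible.

**Proposition 1.** Let $d=1$ and $2\le K\le n/\ell^{11}$, and fix $p\in\mathbb N$.

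1. If $\varepsilon<p/(p+1)$, a polynomial-time procedure returns at most $p$ numbers. With probability tending to one, one of them is within $C\delta^{1/(p+1)-\varepsilon/p}$ of $h_0$.
2. If $\varepsilon\ge p/(p+1)$, then for every procedure that returns $p$ numbers there is a model in which, with probability at least $1/(p+1)$, all of them are at least $1/(2p)$ away from $h_0$.

The proof is in Appendix B.6. The case $p=1$ shows that the threshold $1/2$ in Theorem 3 is sharp. We do not claim that the rate in Proposition 1 is optimal.

## 5 Summary and Future Work

We have determined the minimax exponent for lagged causal effects under confounding in unknown frequency bands, and attained it in polynomial time. Short-run effects can be estimated at a polynomial rate whenever less than half of the spectrum is confounded. Any fixed positive fraction reduces the rate for the long-run effect to a logarithmic one.

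Several questions remain. First, our tuning is chosen for the asymptotic proofs. We have not optimized the logarithmic factors or evaluated the method on data. Second, responses with a known geometric decay form a smaller class, for which we do not know the optimal exponent. Third, the optimal rate for lists is open. Finally, our model excludes broadband feedback from $Y$ to $X$.

## Appendix A. Comment on Assumption 2

Condition on a $\sigma$-field that contains $W_1,\dots,W_s$. Suppose that $\sum_{t>s}a_t^\top W_t$ then equals a constant $b$ plus a centred variable $Z$, with $\mathbb EZ^2\ge c$ and $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. Then $\mathbb E(b+Z)^4\le8C(\mathbb E(b+Z)^2)^2$. The Paley–Zygmund inequality gives the excitation condition for $M$ large enough. This covers two classes of processes.

- The $W_t$ are independent given a hidden process, with conditional covariances bounded below and conditional fourth central moments bounded above. This includes nondegenerate nonlinear features of a confounder and independent noise. It also includes stationary Gaussian processes with spectral density bounded below, which have an independent white component.
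- $W$ is a stable, invertible vector ARMA process plus any independent process. The innovations are i.i.d., with nonsingular covariance and finite fourth moments. Invertibility gives the lower bound on $\mathbb EZ^2$.

## Appendix B. Proofs

We use two standard facts (Ransford, 1995). First, $\log|F|$ is subharmonic for every vector-valued analytic $F$. Hence its circular means increase with the radius, and it is bounded by the Poisson integral of its boundary values. Second, the Poisson kernel $\mathcal P_r(\omega)=(1-r^2)/|1-re^{\mathrm i\omega}|^2$ is even, decreasing in $|\omega|$ and at most $(1+r)/(1-r)$. Direct integration gives

$$
\int_{|\omega|\ge2\pi\varepsilon}\mathcal P_{e^{-u}}=2\varphi_\varepsilon(u).\tag{3}
$$

### B.1 Proof of Lemma 1

Let $b:=\pi/(2K\Lambda)$ and $p:=\lceil2K\Lambda^2\rceil$. The set $G$ consists of at most $2K$ arcs, so its $b$-neighbourhood has measure at most $\varepsilon+1/\Lambda$. Let $a$ be the convolution of the indicator of this neighbourhood with the Fejér kernel of order $p$. That kernel is at most $\pi^2/(p\omega^2)$, so its mass outside $[-b,b]$ is at most $\pi/(pb)\le1/\Lambda$. This proves part 1.

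The function $a$ is an even trigonometric polynomial of degree less than $p$. Its Fourier coefficients $a_\nu$ are real and lie in $[-1,1]$. Hence $g:=-2\Lambda\sum_{\nu=1}^pa_\nu z^\nu$ satisfies part 2.

Since $\int|\sum_{\nu=1}^pe^{\mathrm i\nu\omega}|\le C\log p$, we have $|g|\le C\Lambda\log p$ on $\mathbb T$. On $|z|=e^{1/p}$ the same bound holds with an extra factor $e$, because $\deg g\le p$. Cauchy's estimate gives $|(e^{\pm g})_\nu|\le p^{C\Lambda}e^{-\nu/p}$. From $Q^*e^{-g}-1=(Q^*-e^g)e^{-g}$, the sum in part 3 is at most $2p^{2+2C\Lambda}e^{-q/p}$. This is at most $1/10$ if $C_1$ is large enough. ∎

### B.2 Proof of Theorem 1

**Lemma 3.** Assume Setting 2, and take $g,Q^*$ from Lemma 1 with $q=n$. Let $v:=1+|R-H|^2/\delta^2$. Then

$$
J(Q^*,Q^*H)\le300\,\delta^{2-2\varepsilon},\qquad\int\log v\le2\varepsilon\Lambda+\log10.\tag{4}
$$

For any pair $(Q,P)$, put $F:=P-QH$ and $\xi:=|P-QR|^2+\delta^2|Q|^2$. Then

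$$
|F|^2\le\xi v\quad\text{on }\mathbb T.\tag{5}
$$

*Proof.* We have $|Q^*|\le1.1e^{\Lambda(a_0-a)}$. So $|Q^*|\le3\delta^{-\varepsilon}$ on $\mathbb T$ and $|Q^*|\le8.2\,\delta^{1-\varepsilon}$ on $G$. Since $|R-H|\le2$,

$$
J(Q^*,Q^*H)=\int|Q^*|^2\big(|R-H|^2+\delta^2\big)\le(18+4\cdot8.2^2)\,\delta^{2-2\varepsilon}\le300\,\delta^{2-2\varepsilon}.
$$

Jensen's inequality gives $\int_{G^c}\log v\le\log2$, and $v\le5/\delta^2$ on $G$. This proves (4). Inequality (5) is the Cauchy–Schwarz inequality applied to $|F|\le|P-QR|+\delta|Q|\cdot|R-H|/\delta$. ∎

*Proof of Theorem 1.* On $|z|=1/\Lambda$ we have $|g|\le3$, so $|(e^{-g})_\nu|\le e^3\Lambda^\nu$. The Taylor polynomial $E$ of $e^{-g}$ of degree $j$ thus satisfies $|E|\le2e^3\Lambda^j$ on $\mathbb T$. Moreover, $EQ^*=1+O(z^{j+1})$, so the pair $(EQ^*,EQ^*H)$ is feasible. By (4), the minimizer $(Q,P)$ satisfies

$$
0<J:=J(Q,P)\le C\Lambda^{2j}\delta^{2-2\varepsilon}.
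$$

Define $F$ and $\xi$ for this minimizer. The constraints give $F_j=\hat\theta_j-\theta_j$. By (5), $\log^+(|F|^2/J)\le\xi/J+\log v$. By (4), the integral of the right-hand side is at most $4+2\varepsilon\Lambda$. For $|z|=1/\Lambda$, the Poisson bound gives

$$
\log\big(|F(z)|^2/J\big)\le(1+3/\Lambda)(4+2\varepsilon\Lambda)\le2\varepsilon\Lambda+13 .
$$

Cauchy's estimate yields $|F_j|\le C\Lambda^j\delta^{-\varepsilon}\sqrt J\le C\Lambda^{2j}\delta^{1-2\varepsilon}$. ∎

### B.3 Proof of Theorem 2

*The pair $(Q^*,Q^*H)$ is feasible.* Obtain $f\in\mathcal N$ by rounding $g_1,\dots,g_\kappa$ towards zero. Then

$$
\|f\|_\rho\le2\Lambda^{3/2},\qquad\|g-f\|_\rho\le\tfrac1{20}+2\Lambda^{3/2}\rho^\kappa\le\tfrac1{10}.
$$

The norm $\|\cdot\|_\rho$ is submultiplicative. Expanding the logarithm gives $T_f=e^{-f+\tilde f}$ with $\|\tilde f\|_\rho\le\|f\|_\rho^2/\tau\le1/20$. Since $T_fQ^*=e^{g-f+\tilde f}\cdot Q^*e^{-g}$, we get

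$$
\|T_fQ^*-1\|_\rho\le1.1e^{0.15}-1<\tfrac13,\qquad\|T_fQ^*H\|_\rho\le\tfrac43 .
$$

By (4), the minimizer $(Q,P)$ therefore has $J\le300\,\delta^{2-2\varepsilon}$.

*The error has a small logarithmic mean.* Whichever $f$ is selected, the constraints imply $Q\ne0$ and $|P/Q|\le4$ on $|z|\le\rho$. On this disc, $D:=P/Q-H=F/Q$ is analytic and $|D|\le5$. Hence

$$
\psi(\omega):=\log^+\frac{|D(\rho e^{\mathrm i\omega})|}{5\delta}\in[0,\Lambda].
$$

The mean of $\log|Q|$ over $|z|=\rho$ is $\log|Q(0)|=0$. Apply subharmonicity to the vector $(F/\delta,Q)$, then (5), Jensen's inequality and (4):

$$
\begin{aligned}
2\int\psi&\le\int\log\big(|F|^2/\delta^2+|Q|^2\big)(\rho e^{\mathrm i\omega})\le\int\log\big(|F|^2/\delta^2+|Q|^2\big)(e^{\mathrm i\omega})\\
&\le\int\log(2\xi v/\delta^2)\le\log(2J/\delta^2)+\int\log v\le4\varepsilon\Lambda+10 .
\end{aligned}
$$

*The worst case is an arc.* Let $r:=e^{-u}$ and $y:=\mathcal P_r(2\pi\varepsilon)\le2/(1-r)$. Every rotation $\mathcal P$ of $\mathcal P_r$ satisfies $\mathcal P\psi\le\Lambda(\mathcal P-y)_++y\psi$. By (3) and the Poisson bound on the disc of radius $\rho$, for $|z|=r\rho$,

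$$
\log\frac{|D(z)|}{5\delta}\le\Lambda\big(1-2\varphi_\varepsilon(u)-2\varepsilon y\big)+y(2\varepsilon\Lambda+5)=\Lambda\big(1-2\varphi_\varepsilon(u)\big)+5y .
$$

Thus $|D|\le5e^{5y}\delta^{2\varphi_\varepsilon(u)}$ on this circle. Cauchy's estimate for $D_j=\hat\theta_j-\theta_j$ completes the proof. ∎

### B.4 Proof of Lemma 2

Here $H(z)=\sum_jh_jz^j$, as in Section 2.

*The taper.* Let $\bar w$ be $w$ scaled to sum to one. It is supported in $\{0,\dots,N-1\}$, so $\sum_t\bar w_t^2\ge1/N$. It is a convolution of $L$ uniform distributions on $m$ points. Hence $\bar w_t\le1/m$ and $\sum_t(\bar w_{t+j}-\bar w_t)^2\le2j/m^2$, and its Fourier transform has modulus at most $(\pi/(m|\omega|))^L$. It follows that

$$
w_t^2\le\frac Lm,\qquad\sum_t(w_{t+j}-w_t)^2\le\frac{2jL}m,\qquad\Big|\sum_tw_te^{\mathrm it\omega}\Big|\le\sqrt n\,2^{-L}\ \text{ if }|\omega|\ge\frac{2\pi}m.\tag{6}
$$

Note that $L/m\le2\ell^6/n$.

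*Excitation.* Fix $k$ and a unit vector $y\in\mathbb C^d$. Entry $l$ of $\mathbf W(k)y$ is a linear form in the $l$th segment of $W$, and its complex coefficient vector has norm one. The real or imaginary part of that vector has norm at least $1/2$. By Assumption 2, given the earlier segments, the entry has modulus at least $1/(2M)$ with probability at least $1/M$. Therefore

$$
\mathbb P\big(|\mathbf W(k)y|<1/(2M)\big)\le e^{-L/M}.
$$

With probability at least $1-M/n$, we also have $\max_k\|\mathbf W(k)\|^2\le\sum_{t=1}^n|W_t|^2\le n^2$. Take a union bound over $k$ and over a $1/(4Mn)$-net of the unit sphere, which needs at most $(12Mn)^{2d}$ points. It shows that the event

$$
\mathcal A_1:=\{\sigma_{\min}(\mathbf W(k))\ge1/(4M)\text{ for all }k\}
$$

has probability at least $1-C/n$. This event depends only on $W$.

*Leakage.* Call $k$ *clean* if $\operatorname{dist}(\omega_k,G)\ge2\pi/m$. By Minkowski's inequality, $V_t:=\sum_jh_j^\top S_{t-j}+U_t$ is $(G,2n^M)$-sparse. For clean $k$, (6) and the symmetry of $G$ show that each row of $\mathbf S(k)$ and $\mathbf V(k)$ has root mean square at most $2n^{M+1/2}2^{-L}$. By Markov's inequality, the event

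$$
\mathcal A_2:=\{\|\mathbf S(k)\|+|\mathbf V(k)|\le1/n\text{ for all clean }k\}
$$

has probability at least $1-C/n$.

*Edge effects.* We have $\mathbf Y(k)=\mathbf W(k)H(e^{\mathrm i\omega_k})+\boldsymbol\eta(k)+\mathbf V(k)+\mathbf r(k)$, where

$$
\mathbf r(k)_l=\sum_je^{\mathrm ij\omega_k}h_j^\top\sum_t(w_{t+j}-w_t)e^{\mathrm it\omega_k}W_{(l-1)N+1+t}.
$$

For each $j$, every residue of $t$ modulo $N$ occurs at most twice among the nonzero terms. By Parseval's identity and (6), the second moment of the inner sum, averaged over $k$, is at most $4MjL/m$. Minkowski's inequality and $\sum_j\sqrt j\,|h_j|\le1$ give

$$
\frac1N\sum_k\mathbb E|\mathbf r(k)|^2\le4ML^2/m\le C\ell^8/n.\tag{7}
$$

*Noise.* Put $e_k:=\mathbf 1_{\mathcal A_1}\mathbf W(k)^+\boldsymbol\eta(k)$. Given $W$, each coordinate of $(2B+1)^{-1}\sum_{|b|\le B}e_{k+b}$ is a linear form in $\eta$. By Parseval's identity and (6), the squared moduli of its coefficients sum to at most $(L/m)\cdot16M^2N/(2B+1)$. Since $N/(2B+1)\le K\ell^2$, Assumption 2 yields

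$$
\mathbb E\Big|\frac1{2B+1}\sum_{|b|\le B}e_{k+b}\Big|^2\le C\ell^8K/n.\tag{8}
$$

*Conclusion.* Work on $\mathcal A:=\mathcal A_1\cap\mathcal A_2$ and take a clean $k$. Then $\mathbf X=\mathbf W+\mathbf S$ has smallest singular value at least $1/(8M)$. The identity

$$
\mathbf X^+-\mathbf W^+=(\mathbf X^*\mathbf X)^{-1}\mathbf S^*(I-\mathbf W\mathbf W^+)-\mathbf X^+\mathbf S\mathbf W^+
$$

shows that $\|\mathbf X^+-\mathbf W^+\|\le C/n$. Since $\tilde R_k=H+\mathbf X^+(\boldsymbol\eta+\mathbf V+\mathbf r-\mathbf SH)$, we obtain

$$
|\tilde R_k-H(e^{\mathrm i\omega_k})-e_k|\le C\big(|\mathbf r(k)|+(1+|\boldsymbol\eta(k)|)/n\big).\tag{9}
$$

Here $\mathbb E|\boldsymbol\eta(k)|^2\le ML$.

Let $G^+$ be the closed neighbourhood of $G$ of radius $2\pi/m+2\pi(B+1)/N$. Then $\mu(G^+)\le\varepsilon+8K/m+4/\ell^2\le\varepsilon+1/\ell$, so $G^+$ is a $(K,\varepsilon+1/\ell)$-set. Take $\omega\notin G^+$ with nearest grid point $\omega_k$. All indices $k+b$ with $|b|\le B$ are clean. The average of $H(e^{\mathrm i\omega_{k+b}})$ over them is $\sum_js_jh_je^{\mathrm ij\omega_k}$. This differs from $H^\sharp(e^{\mathrm i\omega})$ by at most

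$$
\sum_j|h_j|\min\{2,j\pi/N\}+\sum_{j>n}|h_j|\le C/\sqrt N .
$$

Projection onto the unit ball does not increase the error, because $|H^\sharp|\le1$. Averaging over $b$ does not increase a sum of squares over $k$. Thus (7)–(9) give

$$
\mathbb E\Big[\mathbf 1_{\mathcal A}\int_{(G^+)^c}|R-H^\sharp|^2\Big]\le C\ell^8K/n=C\delta^2/\ell^2 .
$$

Now apply Markov's inequality. The remaining conditions of Setting 2 follow from $|s_j|\le1$, $n^{-1/2}\le\delta\le\ell^{-1/2}$ and $K\le n/\ell^{11}$. ∎

### B.5 Proof of the Upper Bounds in Theorem 3

Work on the event of Lemma 2, and recall that $s_j\ge1/2$.

Part 1 follows from Theorem 1, since $\Lambda\le\ell$ and $\delta^{-2/\ell}\le e$.

For part 2, we have $\delta=(K/n)^{1/2+o(1)}$ and $\rho^{-j}=e^{O(\sqrt\ell)}$. For every fixed $u>0$, Theorem 2 bounds the error by $(K/n)^{\varphi_\varepsilon(u)-xu-o(1)}$. The estimator does not depend on $u$, so we may take the supremum over $u$. The function $\varphi_\varepsilon$ is smooth, increasing and concave, with

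$$
\varphi_\varepsilon(0)=0,\qquad\varphi_\varepsilon'(0)=x^*,\qquad\varphi_\varepsilon(\infty)=1/2-\varepsilon .
$$

Hence $\Phi_\varepsilon(x)>0$ for $x<x^*$ and $\Phi_\varepsilon(x)=0$ for $x\ge x^*$.

For part 3, let $c:=\varphi_\varepsilon(1)/2$ and sum $\hat h_j$ over $j\le c\log(n/K)$. By Theorem 2 with $u=1$, these terms have total error at most $(K/n)^{c-o(1)}$. The omitted terms contribute at most $(c\gamma\log n)^{-\alpha}$. ∎

### B.6 Proof of Proposition 1

*Part 1.* Work on the event of Lemma 2. Let $\bar R$ be the Fejér mean of $R$ of order $n^2$, so that $|\bar R|\le1$. Since $R$ has at most $N$ jumps, $\int|R(\cdot+\omega)-R|^2\le N|\omega|$. Integrating against the Fejér kernel gives $\int|\bar R-R|^2\le C\ell/n\le\delta^2$. As in (4), the function $\bar v:=1+|\bar R-H^\sharp|^2/\delta^2$ then satisfies $\int\log\bar v\le2\varepsilon\Lambda+C$.

For vectors $\mathbf Q=(Q^{(0)},\dots,Q^{(p)})$ of polynomials of degree at most $q$, consider the quadratic form $\int\xi$, where

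$$
\xi:=\Big|\sum_{\nu=0}^pQ^{(\nu)}\bar R^\nu\Big|^2+\delta^2|\mathbf Q|^2 .
$$

Its matrix $A_q$ is $\delta^2I$ plus a positive semidefinite matrix of norm at most $p+1$. That matrix has rank at most $q+1+2pn^2$, since the sum inside $\xi$ has frequencies in $[-pn^2,q+pn^2]$.

Let $\Sigma_q$ be the Schur complement defined by $y^*\Sigma_qy=\min\{\int\xi:\mathbf Q(0)=y\}$. It decreases with $q$. Multiplication of $\mathbf Q$ by $z$ preserves the form, so $\det A_q=\prod_{s=0}^q\det\Sigma_s$. Therefore

$$
(\det\Sigma_q)^{q+1}\le\det A_q\le\delta^{2(p+1)(q+1)}\big((p+2)/\delta^2\big)^{q+1+2pn^2}.
$$

For $q=n^3$ this gives $\det\Sigma_q\le C\delta^{2p}$. Let $y$ be a unit eigenvector for the smallest eigenvalue of $\Sigma_q$, and let $\mathbf Q$ be the corresponding minimizer. Then $\int\xi\le C\delta^{2p/(p+1)}$. The procedure returns the roots of $\chi(\zeta):=\sum_\nu y_\nu\zeta^\nu$.

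The polynomial $F:=\sum_\nu Q^{(\nu)}(H^\sharp)^\nu$ satisfies $|F|^2\le C\xi\bar v$ on $\mathbb T$, because $|(H^\sharp)^\nu-\bar R^\nu|\le\nu|H^\sharp-\bar R|$. Subharmonicity and Jensen's inequality give

$$
|\chi(h_0)|=|F(0)|\le C\delta^{p/(p+1)-\varepsilon}.
$$

Suppose that $\chi$ has no root within distance $r\le1$ of $h_0$. Factoring $\chi$ gives $1\le\max_{\mathbb T}|\chi|\le(3/r)^p|\chi(h_0)|$. Hence $r\le3|\chi(h_0)|^{1/p}$, which proves the claim.

*Part 2.* Let $X$ and $\eta$ be independent standard Gaussian white noises. Split $[0,\pi]$ into $p+1$ equal bands, indexed by $\nu=0,\dots,p$. Let $Y-\eta$ be $X$ passed through the filter with gain $\nu/p$ on band $\nu$. For each $\nu$, this one law belongs to the model with $h=(\nu/p,0,0,\dots)$, where $G$ is the union of the other bands. Any $p$ numbers leave one of the values $\nu/p$ at distance at least $1/(2p)$. For some $\nu$ this happens with probability at least $1/(p+1)$. ∎

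## Appendix C. Lower Bound

Fix $\varepsilon\in(0,1/2)$ and set

$$
\varepsilon':=\varepsilon-1/\ell,\qquad\delta_0:=\ell^{-4}\sqrt{K/n},\qquad\mathcal B:=\{|\omega|\ge2\pi\varepsilon'\}.
$$

### C.1 Responses That a Confounder Can Hide

**Lemma 4.** Let $D$ be a real polynomial with $\sum_\nu(1+\nu)^\alpha|D_\nu|\le1$ and $|D|\le\delta_0$ on $\mathcal B$. Let $h^D_\nu:=(D_\nu,0,\dots,0)^\top$. Then $\mathfrak R_n(\theta)\ge|\theta(h^D)|/2$ for every linear functional $\theta$.

*Proof. Two priors.* Let $\Gamma:=100\ell^3$. By Markov's inequality for polynomials, every real polynomial $f$ of degree at most $\ell$ satisfies

$$
|f(1)-f(0)|\le(\ell^2/\Gamma)\max_{[-\Gamma,\Gamma]}|f| .
$$

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\sigma_+-\sigma_-$ on $[-\Gamma,\Gamma]$ of total variation at most $\ell^2/\Gamma$. Taking $f=1$ shows that $\sigma_+$ and $\sigma_-$ have the same mass $s\le1/(200\ell)$. Let $\Pi_0$ be $\sigma_+$ plus a unit mass at $0$, and let $\Pi_1$ be $\sigma_-$ plus a unit mass at $1$, both divided by $1+s$. These probability measures have the same first $\ell$ moments, and $\Pi_i(\{i\})\ge1-s$.

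*The models.* Let $X=W$ and $\eta$ be independent standard Gaussian white noises, and let $S=0$. Assumption 2 holds. For a bounded function $\Psi$ with $\Psi(-\omega)=\overline{\Psi(\omega)}$, let $\Psi[X]$ be the first coordinate of $X$ passed through the filter $\Psi$.

Put $G_0:=\{|\omega|\le\pi\varepsilon'\}$ and $G_1:=\{\pi\varepsilon'\le|\omega|\le2\pi\varepsilon'\}$. Each has measure $\varepsilon'$. Split $\mathcal B$ into $K$ symmetric bands $\mathcal B_k$ of equal measure. For $\beta\in[-\Gamma,\Gamma]^K$, define

$$
Y:=\Psi_\beta[X]+\eta,\qquad\Psi_\beta:=D\mathbf 1_{G_0}+\sum_{k=1}^K\beta_kD\mathbf 1_{\mathcal B_k}.
$$

This law has two explanations:

- Explanation $0$ has $h=0$ and $U=\Psi_\beta[X]$.
- Explanation $1$ has $h=h^D$ and $U=(\Psi_\beta-D)[X]$.

In explanation $i$, the process $U$ has variance at most one, and its spectrum lies in $G_i\cup\bigcup_{k:\beta_k\ne i}\mathcal B_k$. This is a $(K,\varepsilon)$-set if at most $K/\ell$ of the $\beta_k$ differ from $i$. Under $\Pi_i^{\otimes K}$, that event has probability at least $1-s\ell\ge0.995$.

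*The two mixtures are close.* Given the whole path of $X$, the observed vector $Y$ equals $y_0+V\beta+\eta$, with $y_0$ and $V$ known. Column $k$ of $V\in\mathbb R^{n\times K}$ consists of the values of $(D\mathbf 1_{\mathcal B_k})[X]$ at times $1,\dots,n$. These columns are centred Gaussian vectors. They are independent because their spectra are disjoint. Hence

$$
\|\mathbb EVV^\top\|\le\delta_0^2\le\ell^{-8},\qquad\|\mathbb EV^\top V\|\le n\delta_0^2/K=\ell^{-8}.
$$

If both norms are at most $\sigma^2$, a centred Gaussian $n\times K$ matrix satisfies $\mathbb P(\|V\|\ge r)\le(n+K)e^{-r^2/(2\sigma^2)}$ (Tropp, 2012, Theorem 1.5). So $\|V\|\le1/\Gamma$ with probability $1-o(1)$.

On this event, $Y$ can be simulated from $Z\sim N(\beta/\Gamma,I_K)$ without knowledge of $\beta$. One adds independent $N(0,I_n-\Gamma^2VV^\top)$ noise to $y_0+\Gamma VZ$. It therefore suffices to compare the two laws of $Z$.

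Under either prior, the density of $Z_k$ relative to $N(0,1)$ has the Hermite expansion $\sum_\nu\mathbb E[(\beta_k/\Gamma)^\nu]\,\mathrm{He}_\nu/\nu!$. The moments are bounded by one and agree up to order $\ell$. By orthogonality and the Cauchy–Schwarz inequality, the two laws of $Z_k$ are within total variation distance $(\sum_{\nu>\ell}1/\nu!)^{1/2}\le(\ell!)^{-1/2}$. The two laws of $Z$ are thus within $K(\ell!)^{-1/2}=o(1)$.

Finally, condition each prior on the event that its explanation satisfies Assumption 1. The two resulting laws of the data are within $0.01+o(1)$ in total variation. An estimator with error below $|\theta(h^D)|/2$, with probability at least $3/4$ in every model, would force this distance to be at least $1/2$. ∎

### C.2 Proof of the Lower Bounds in Theorem 3

Let $\Lambda_0:=\log(1/\delta_0)\in[4,\ell]$. Apply Lemma 1 to the $(1,1-2\varepsilon')$-set $\mathcal B$, with $\Lambda=\Lambda_0$ and $q=\ell^4$. Put $D^\circ:=e^{-\Lambda_0a_0}Q^*/4$, and let $a(z)$ be the Poisson extension of $a$. Then

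$$
\tfrac15e^{-\Lambda_0a(z)}\le|D^\circ(z)|\le\tfrac13e^{-\Lambda_0a(z)},\qquad|z|\le1.\tag{10}
$$

In particular, $|D^\circ|\le1$ on $\mathbb T$ and $|D^\circ|\le\delta_0$ on $\mathcal B$. For $0\le\nu\le j\le\ell^2$, the polynomial $(2\ell^4)^{-\alpha-1}z^{j-\nu}D^\circ$ satisfies the conditions of Lemma 4. Therefore

$$
\mathfrak R_n(h_j)\ge\ell^{-C}\max_{\nu\le j}|D^\circ_\nu|.\tag{11}
$$

*Part 1.* We have $|D^\circ_0|\ge\delta_0^{1-2\varepsilon'}/(4e)\ge\ell^{-C}(K/n)^{1/2-\varepsilon}$. With (11), this proves part 1. It also proves part 2 for $x=0$.

*Part 2.* Let $x>0$ and $\lambda:=\log(n/K)$, so that $\Lambda_0=(1/2+o(1))\lambda$. Part 1 of Lemma 1 gives $\int|a-\mathbf 1_{\mathcal B}|\le3/\Lambda_0$. On the circle $|z|=e^{-u}$, the Poisson extension of $\mathbf 1_{\mathcal B}$ is smallest at $z=e^{-u}$, where it equals $2\varphi_{\varepsilon'}(u)$ by (3). For each fixed $u>0$, (10) therefore gives

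$$
\log\max_{|z|=e^{-u}}|D^\circ(z)|=-\lambda\big(\varphi_\varepsilon(u)+o(1)\big).\tag{12}
$$

We pass to coefficients through the maximal term $\mathfrak m(u):=\max_\nu|D^\circ_\nu|e^{-\nu u}$, as in Wiman–Valiron theory. The maximum in (12) lies between $\mathfrak m(u)$ and $(q+1)\mathfrak m(u)$. So (12) also holds for $\log\mathfrak m(u)$.

Let $\nu$ attain $\mathfrak m(u)$. For fixed $0<s<u$, we have $\mathfrak m(u\pm s)\ge\mathfrak m(u)e^{\mp\nu s}$. This gives

$$
\frac{\varphi_\varepsilon(u+s)-\varphi_\varepsilon(u)}s-o(1)\le\frac\nu\lambda\le\frac{\varphi_\varepsilon(u)-\varphi_\varepsilon(u-s)}s+o(1).
$$

Since $s$ is arbitrary, $\nu/\lambda\to x':=\varphi_\varepsilon'(u)$. By concavity, $\varphi_\varepsilon(u)-ux'=\Phi_\varepsilon(x')$. Hence

$$
|D^\circ_\nu|=\mathfrak m(u)e^{\nu u}=(K/n)^{\Phi_\varepsilon(x')+o(1)}.
$$

As $u$ varies, $x'$ takes every value in $(0,x^*)$. If $x'<x$, then $\nu\le j$ for large $n$, and (11) applies. Let $x'$ increase to $\min\{x,x^*\}$. The function $\Phi_\varepsilon$ is finite and convex, hence continuous on $(0,\infty)$, and it vanishes on $[x^*,\infty)$. This proves part 2.

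*Part 3.* Let $D(z):=(1+k)^{-\alpha}\big((1+z)/2\big)^k$ with $k:=\lceil C\ell\rceil$. Its weighted coefficient sum is at most one. On $\mathcal B$ we have $|D|\le\cos(\pi\varepsilon/2)^k\le\delta_0$ if $C$ is large enough. Since $D(1)=(1+k)^{-\alpha}$, Lemma 4 gives $\mathfrak R_n(\sum_jh_j)\ge c(\log n)^{-\alpha}$. ∎
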